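\documentclass[11pt]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\codim}{codim}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pf}{\noindent Proof: }
\newcommand{\epf}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title{The Codimension of a Non-generic Degree of Autonomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $n$-D system with $k$ attributes and $\ell\ge k$ generic laws of bounded degree has degree of autonomy $\ell-k+1$, or is zero if this number exceeds $n$. This paper calculates how rare every smaller value is. Among complex $\ell\times k$ matrices of polynomials of degree at most $d\ge1$ in the forward shifts, those with degree of autonomy $c\le\min(n,\ell-k)$ have codimension
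\[
\min\Big\{\ell\tbinom{n-c+d}{d}-c(n-c+1),\ (\ell-c)\big(\tbinom{n+d}{d}-c\big)\Big\}-k+1 .
\]
For $d\ge2$ and $\ell>k$ we identify the largest components. The scalar case answers, over $\C$, a question of Tseng on improper intersections of hypersurfaces. We obtain a corresponding formula for Laurent polynomials when $d>n-c$ or $\ell>2c(n-c)$.
\end{abstract}

\maketitle

{\tiny \hspace{1cm}AMS classification: 39A14, 93B25, 14M12}

\section{Introduction}

The subject of this paper is the \emph{degree of autonomy} of a multidimensional ($n$-D) system, an invariant studied by Wood-Rogers-Owens \cite{wo} and Napp-Rocha \cite{nr}. We ask how many conditions the laws of a system must satisfy for this invariant to fall below its generic value.

A system with $k$ attributes and $\ell$ laws is the kernel of an $\ell\times k$ matrix $R$ of partial difference operators on $\Z^n$. Its degree of autonomy equals the codimension of the variety on which $R$ has rank less than $k$. The main theorem of Shankar and Rocha \cite[Theorem 3.2]{sr} concerns the generic value for $\ell\ge k$, which is $\ell-k+1$ if this is at most $n$, and $\infty$ otherwise. It does not measure the set of exceptions, or describe them.

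There are two simple ways for the degree of autonomy to drop to $c$. Both start with a constant vector $v\neq0$. In the first, the column $Rv$ vanishes on an affine subspace of codimension $c$. In the second, the entries of $Rv$ are constant combinations of only $c$ polynomials. We prove that among matrices of polynomials of degree at most $d$, no family with degree of autonomy $c$ is larger than the larger of these two. This gives the formula in the abstract for all $n,d\ge1$, $\ell\ge k$ and $0\le c\le\min(n,\ell-k)$ (Theorem \ref{main}). When $d\ge2$ and $\ell>k$, every other component is strictly smaller. Every system on $\Z^n$ is defined by a polynomial matrix, because multiplying $R$ by a monomial does not change its kernel.

The paper \cite{sr} bounds instead the degree of Laurent polynomials. For this bound, cosets of certain subtori take the place of affine subspaces. We calculate the codimension under a numerical hypothesis which holds if $d>n-c$ or $\ell>2c(n-c)$ (Theorem \ref{laurent}). For each $n$ this leaves finitely many triples $(d,\ell,k)$, which we do not settle.

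The closest earlier work that we know is Tseng's, on improper intersections in projective space; this is the case $k=1$. He showed that the hypersurfaces containing a linear space form the largest component in two situations: when $n-c=1$, for a range of degrees that includes equal degrees \cite{t1}, and when the degrees are sufficiently large \cite{t2}. For $\ell=c+1$ forms of the same arbitrary degree, he asked whether a largest component is always one of the two families above \cite[Question 3]{t3}. Corollary \ref{tseng} shows that over $\C$ it is. For matrices, the case $n=1$, $c=0$ is contained in the work of Dmytryshyn and Dopico \cite{dd}.

Our proof pairs the deformations of the characteristic variety with the differentials of its equations. A valuation of the kind used for Newton-Okounkov bodies \cite{kk,lm} turns this pairing into addition of finite sets of lattice points. The crudest of the resulting estimates is akin to Clifford's inequality for vector bundles, see \cite{re}. The finer ones use a lattice simplex whose size is the classical lower bound for the Hilbert function of a nondegenerate variety, the bound on which \cite{t1} rests.

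\medskip
\noindent Remark: Theorem \ref{main} and its proof apply also to systems on $\N^n$, by Lemma \ref{closure}.

\section{Perturbations of bounded degree}

Let $A_+=\C[\sigma_1,\dots,\sigma_n]$ and $A=\C[\sigma_1^{\pm1},\dots,\sigma_n^{\pm1}]$, where $\sigma_i$ is the shift in the $i$-th direction. As in \cite{sr}, the monomial $\sigma^x$ has degree $\sum|x_i|$. Fix $d\ge1$ and $\ell\ge k\ge1$. Let $A_+(d)$ and $A(d)$ be the spaces of elements of degree at most $d$, and let $\M^+_{\ell,k}(d)$ and $\M_{\ell,k}(d)$ be the affine spaces of $\ell\times k$ matrices with entries in them. Put
\[
N_m=\binom{m+d}{d},\qquad N'_m=N_m-N_{m-1}=\binom{m+d-1}{d-1},\qquad D_m=\sum_j2^j\binom mj\binom dj .
\]
Thus $\dim A_+(d)=N_n$ and $\dim A(d)=D_n$.

The characteristic variety of $R$ is the set of points of $(\C^*)^n$ at which $R$ has rank less than $k$. For systems on $\N^n$ it is taken in $\C^n$. The following result is all that we use about the degree of autonomy $\delta(R)$, and it may be read as a definition.

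\medskip
\noindent{\bf Theorem} \cite{nr,wo}: $\delta(R)$ is the codimension of the characteristic variety of $R$. It is $\infty$ when this variety is empty, that is, when the system is zero. \epf

For $0\le c\le n$, let $Z_c^+\subset\M^+_{\ell,k}(d)$ and $Z_c\subset\M_{\ell,k}(d)$ be the sets defined by $\delta(R)\le c$. They are constructible, by Chevalley's theorem. We always write $e=n-c$.

\medskip
\noindent Remark: It is necessary to bound the degree. For any $R$ and any $t\ne0$ we have $\delta((1+t\sigma_1)R)\le1$. These matrices lie on a line through $R$ in $\M_{\ell,k}(d+1)$. Hence every nonempty open subset of the direct limit over $d$ contains a matrix with $\delta\le1$, and the same holds in the quotient space of systems. For $\ell>k$, the openness in Theorems 3.1 and 3.2 of \cite{sr} must therefore be understood one degree at a time, as in Corollary \ref{generic} below. We refer here to the version of May 2018; there is a later corrigendum \cite{s}, which we have not seen.

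\begin{lemma}\label{closure}
The closure of $Z_c^+$ is the set of matrices whose homogenisation in degree $d$ has rank less than $k$ on a subvariety of $\PP^n$ of dimension at least $e$. In particular, it is the same for $\Z^n$ and for $\N^n$.
\end{lemma}

\pf This set contains $Z_c^+$, and is closed by semicontinuity of fibre dimension. If $R$ is in it, a general element of $GL_{n+1}$ moves the subvariety to one that meets $(\C^*)^n$ in dimension at least $e$. So a dense subset of the orbit of $R$ lies in $Z_c^+$. \epf

From now on $c\le\min(n,\ell-k)$. Let $X\subset\M^+_{\ell,k}(d)$ be the closure of the set of $R$ such that, for some nonzero $v\in\C^k$, the column $Rv$ vanishes on an affine subspace of dimension $e$. Define $X'$ in the same way, by the condition that the entries of $Rv$ lie in a $c$-dimensional subspace of $A_+(d)$. Put
\[
\alpha=\ell N_e-c(e+1),\qquad \beta=(\ell-c)(N_n-c).
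\]

\begin{lemma}\label{families}
$X$ and $X'$ are irreducible subsets of $\overline{Z_c^+}$. Their codimensions in $\M^+_{\ell,k}(d)$ are $\alpha-k+1$ and $\beta-k+1$.
\end{lemma}

\pf The inclusions follow from Lemma \ref{closure}. In each case the triples $(R,\text{subspace},[v])$ form a vector bundle over the irreducible variety of pairs $(\text{subspace},[v])$. For $X$, the pairs depend on $c(e+1)+k-1$ parameters, and each imposes $\ell N_e$ conditions on $R$. For $X'$ these numbers are $c(N_n-c)+k-1$ and $\ell(N_n-c)$.

It remains to see that the projection to $R$ is generically finite, and for this one isolated point in one fibre suffices. Let $g_i=\sigma_i-1$, and define $R$ by
\begin{equation}\label{test}
Rv=(v_1g_1,\dots,v_1g_c,\ v_2,\dots,v_k,\ 0,\dots,0)^{T}.
\end{equation}
In both cases the fibre over $R$ has exactly one point with $v_1\ne0$. \epf

\section{Degree of autonomy of a non-generic system}

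Either of the two families can be the larger one.

\medskip
\noindent{\bf Example} (three scalar laws of degree 2): Let $k=1$, $\ell=3$ and $c=d=2$. For $n=4$, the codimensions of $X$ and $X'$ are 12 and 13. For $n=5$ they are 22 and 19. \epf

We must show that no component of $\overline{Z_c^+}$ is larger than both. We first prove a lemma on sums of sets. We then attach such sets to a component, and bound its codimension in terms of them. We often use the elementary inequality $|P+Q|\ge|P|+|Q|-1$ for finite nonempty subsets of a lattice.

Given integers $e\ge1$ and $b\ge0$, define the \emph{weight} of $x\in\N^e$ to be $x_1+\dots+x_{e-1}+x_e/(b+1)$. Let $\Delta_t$ be the set of points of weight at most $t$. For an integer $t\ge1$, $\Delta_t$ is the sum of $t$ copies of $\Delta_1$, and
\begin{equation}\label{delta}
|\Delta_t|=\binom{e+t}{e}+b\binom{e+t-1}{e}.
\end{equation}

\begin{lemma}\label{sums}
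Let $d\ge2$, and let $P,Q,S\subset\N^e$ be finite nonempty sets with $P+Q\subset S$ and $\Delta_d\subset S$.

(i) If every point of $Q$ has weight less than 1, then $|S|-|P|\ge e(|Q|-1)$.

(ii) If $P$ and $Q$ each contain a point of weight at least 1, then
\[
|S|-|P|-|Q|\ge|\Delta_d|-|\Delta_{d-1}|-|\Delta_1| .
\]
\end{lemma}

\pf (i) $Q$ lies on the last axis, and $|Q|\le b+1$. Consider the lines parallel to this axis. A line that meets $P$ contains at least $|Q|-1$ more points of $S$ than of $P$. So does a line that meets $\Delta_1$ but not $P$, since it contains at least $b+2$ points of $\Delta_d$. There are $e$ lines that meet $\Delta_1$.

(ii) Let $t\ge1$ be the largest weight in $P$. Suppose that $t\le d-1$. Adding a point of $P$ of weight $t$ carries $Q\setminus\Delta_{d-t}$ into $S\setminus\Delta_d$. Hence
\[
|P|+|Q|\le|\Delta_t|+|\Delta_{d-t}|+|S|-|\Delta_d| .
\]
Adding the last unit vector shows that the number of points of weight $j/(b+1)$ is nondecreasing in $j$. So $|\Delta_t|$ is convex on $\frac1{b+1}\N$, and $|\Delta_t|+|\Delta_{d-t}|\le|\Delta_1|+|\Delta_{d-1}|$.

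Suppose that $t>d-1$. Let $P'=P\setminus\Delta_{d-1}$, and let $Q'$ consist of the points of $Q$ of weight at least 1. Both are nonempty, and $P'+Q'\subset S\setminus\Delta_d$. Thus $|P'|+|Q'|\le|S|-|\Delta_d|+1$. Finally, $|P\setminus P'|\le|\Delta_{d-1}|$ and $|Q\setminus Q'|\le|\Delta_1|-1$. \epf

The following construction serves both this section and the next. Let $e\ge1$, and let $Z$ be an irreducible component of $\overline{Z_c^+}$ (the \emph{polynomial case}) or of $\overline{Z_c}$ (the \emph{Laurent case}). Put
\[
\Phi=\codim Z+k-1 .
\]
Let $\Omega$ be an algebraic closure of $\C(Z)$, and let $V$ be $\Omega\otimes A_+(d)$ or $\Omega\otimes A(d)$ respectively. Dimensions of vector spaces are taken over $\Omega$.

The generic point of $Z$ is a matrix $R$ with entries in $V$. Its characteristic variety contains an irreducible variety $Y\subset(\Omega^*)^n$ of dimension $e$. Let $L=\Omega(Y)$, with coordinate functions $z=(z_1,\dots,z_n)$. After renumbering variables and columns, $z_1,\dots,z_e$ is a transcendence basis of $L$ over $\Omega$, and there is $v\in L^k$ with $R(z)v=0$ and $v_k=1$. Put
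\[
V(z)=\{g(z):g\in V\},\qquad W=\sum_jv_jV(z),\qquad h=\dim V(z),\qquad h'=\dim W\ge h .
\]
If multiplication by an element of $L$ preserves a nonzero finite dimensional $\Omega$-subspace of an $L$-vector space, then this element equals one of its eigenvalues, and so lies in $\Omega$. In particular, $h'=h$ implies $v\in\Omega^k$.

The $\C$-derivations $\theta$ of $\Omega$ form a vector space of dimension $\dim Z$. Each extends uniquely to $L$ with $\theta z_1=\dots=\theta z_e=0$. Write $f^\theta$ for the result of applying $\theta$ to the coefficients of $f$. The linear map $\theta\mapsto R^\theta$ is injective, because the coefficients of $R$ generate $\C(Z)$. For $i>e$, let $\kappa_i$ be the rank of $\theta\mapsto\theta z_i$.

Choose a partition $\{e+1,\dots,n\}=E\sqcup F$. Let $\mathcal D$ be the space of $\theta$ with $\theta z_i=0$ for all $i\in E$. For $g\in V$ put $\nabla g=\big(\frac{\partial g}{\partial\sigma_i}(z)\big)_{i\in F}$, and let $h_2$ be the rank of $g\mapsto(g(z),\nabla g)$ on $V$. To $\theta\in\mathcal D$ and to a row $f\in V^k$ we attach the vectors
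\[
\xi(\theta)=\big((\theta z_i)_{i\in F},\ (\theta v_j)_{j<k}\big),\qquad
\eta(f)=\Big(\sum_jv_j\nabla f_j,\ (f_j(z))_{j<k}\Big).
\]
They lie in $L^H$, where $H$ is the disjoint union of $F$ and $\{1,\dots,k-1\}$, ordered in any way. Let $I=\{\eta(f):f(z)v=0\}$. Applying $\theta$ to an equation $f(z)v=0$ gives
\begin{equation}\label{pair}
\langle\eta(f),\xi(\theta)\rangle=-f^\theta(z)v\in W .
\end{equation}

Let $(\varepsilon_i)_{i\in\Pi}$ be the reduced echelon basis of the $L$-span of $I$. Thus the first nonzero coordinate of $\varepsilon_i$ is the $i$-th and equals 1, and its other coordinates in $\Pi$ vanish. Let $\bar\xi(\theta)\in L^H$ have coordinates $\langle\varepsilon_i,\xi(\theta)\rangle$ for $i\in\Pi$, and 0 elsewhere. It pairs with $I$ exactly as $\xi(\theta)$ does. So $K=\bar\xi(\mathcal D)$ satisfies $\langle I,K\rangle\subset W$.

We next choose a valuation. Let $e+b$ be the dimension of the affine span of $Y$. A general hyperplane section of an irreducible nondegenerate variety of dimension at least 2 is irreducible, and spans the hyperplane \cite[Proposition 18.10]{h}. So general affine functions $l_1,\dots,l_{e-1}$ cut $Y$ in an irreducible curve whose affine span has dimension $b+1$. Let $y$ be a general point of this curve. We may assume the following.
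\begin{itemize}
\item $Y$ is smooth at $y$, and $l_1,\dots,l_{e-1}$ extend to local parameters $l_1,\dots,l_e$.
\item The orders of vanishing at $y$ of affine functions on the curve are $0,1,\dots,b+1$. This holds at a general point because the characteristic is zero.
\item The vectors $v$ and $\varepsilon_i$, and all vectors in $I$ and $K$, are regular at $y$. The values at $y$ of the vectors in $I$ fill the span of the $\varepsilon_i(y)$.
\end{itemize}
For a nonzero function regular at $y$, let $\nu\in\N^e$ be the lexicographically least exponent in its expansion in $l_1,\dots,l_e$. Then $\nu$ is additive on products, and its values on affine functions include $\Delta_1$. Let $S=\nu(W\setminus0)$.

Define the \emph{value} of a nonzero vector to be the least value of $\nu$ on its coordinates. For a vector in $I$, its \emph{position} is the first index where this value is attained. For a vector in $K$, it is the last such index. Let $P_i$ and $Q_i$ be the sets of values of the vectors of position $i$ in $K$ and in $I$ respectively. Put
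\[
\gamma_i=h'-|P_i|-|Q_i| .
\]

\begin{lemma}\label{lead}
(i) $|S|=h'$, $\sum_H|P_i|=\dim K$ and $\sum_H|Q_i|=\dim I$. For $J\subset H$, the subspace $I\cap L^J$ of vectors supported on $J$ has dimension at most $\sum_J|Q_i|$.

(ii) $P_i+Q_i\subset S$, and $P_i$ is empty if $Q_i$ is. Moreover $\gamma_i\ge-1$.

(iii) In the polynomial case, $\Delta_d\subset S$, and $\Delta_1+Q_i\subset S$ for $i\in F$.
\end{lemma}

\pf (i) The value and position of a vector specify its leading term in a term order. By Gaussian elimination, a finite dimensional space has as many distinct leading terms as its dimension.

(ii) Let $\eta\in I$ and $\xi\in K$ both have position $i$. For $j<i$, the coordinate $\eta_j$ has larger value than $\eta_i$. For $j>i$, the coordinate $\xi_j$ has larger value than $\xi_i$. So $\eta_i\xi_i$ is the only term of least value in $\langle\eta,\xi\rangle\in W$, and $P_i+Q_i\subset S$.

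If $P_i$ is nonempty, then $i\in\Pi$. A vector in $I$ that equals $\varepsilon_i(y)$ at $y$ then shows that $0\in Q_i$, and hence $|P_i|+|Q_i|\le h'+1$. If $P_i$ is empty, note that the $i$-th coordinates of vectors in $I$ lie in $W$, after multiplication by $z_i$ when $i\in F$. Hence $|Q_i|\le h'$.

(iii) $W$ contains all products of $d$ affine functions. For $i\in F$, the $i$-th coordinate of $\eta(f)$ involves only polynomials of degree at most $d-1$, so its product with an affine function lies in $W$. \epf

\begin{proposition}\label{bound}
In both cases, and for every partition $E\sqcup F$,
\[
\Phi\ \ge\ (\ell-|F|-1)h+h_2+\sum_{i\in F}\gamma_i-\sum_{i\in E}\kappa_i+(\ell-|F|-k)(h'-h).
\]
The last term is nonnegative.
\end{proposition}

\pf If $\theta\in\mathcal D$ and $\bar\xi(\theta)=0$, then (\ref{pair}), applied to the rows of $R$, gives $R^\theta(z)v=0$. The matrices that satisfy this equation form a subspace of codimension $\ell h'$. As $\mathcal D$ has codimension at most $\sum_E\kappa_i$, we get
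\[
\codim Z\ \ge\ \ell h'-\dim K-\sum_E\kappa_i\ =\ (\ell-|F|-k)h'+(h'+\dim I)+\sum_H\gamma_i-\sum_E\kappa_i .
\]
Now $h'+\dim I$ is the rank of $f\mapsto(f(z)v,\eta(f))$ on $V^k$. The component $(f_j(z))_{j<k}$ of this map has rank $(k-1)h$. It vanishes on the rows $(0,\dots,0,g)$, and on these the whole map has rank $h_2$. So $h'+\dim I\ge(k-1)h+h_2$. Finally $\gamma_i\ge-1$ for the $k-1$ indices in $H\setminus F$, and $\ell\ge c+k\ge|F|+k$. \epf

We come to the main result.

\begin{thm}\label{main}
Let $n,d\ge1$, $\ell\ge k\ge1$ and $0\le c\le\min(n,\ell-k)$.

(i) The matrices in $\M^+_{\ell,k}(d)$ with degree of autonomy at most $c$ form a set of codimension
\[
\min\Big\{\ell\binom{n-c+d}{d}-c(n-c+1),\ \ (\ell-c)\Big(\binom{n+d}{d}-c\Big)\Big\}-k+1 .
\]
So do those with degree of autonomy equal to $c$.

(ii) If $d\ge2$ and $\ell>k$, then the components of $\overline{Z_c^+}$ of largest dimension are $X$ if $\alpha<\beta$, $X'$ if $\beta<\alpha$, and both if $\alpha=\beta$.
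\end{thm}

\pf If $e=0$, then $\overline{Z_c^+}=X$ and $\alpha\le\beta$, with strict inequality for $d\ge2$. So we take $e\ge1$ in the estimates below.

(i) Replacing $c$ by $c-1$ increases $\beta$, and increases $\alpha$ by $\ell N'_{e+1}+e+2-c>0$. So the second assertion follows from the first. By Lemma \ref{families}, it suffices to show that $\Phi\ge\min(\alpha,\beta)$ for every component $Z$. Put $\lambda=\ell-c\ge k$. Proposition \ref{bound}, with $E$ empty, gives
\begin{equation}\label{start}
\Phi\ge(\lambda-1)h+h_2+\sum_{i\in F}\gamma_i .
\end{equation}
We always have $h\ge N_e$. If $d=1$, then $h_2=n+1$, and $\gamma_i\ge-1$ gives $\Phi\ge\lambda(e+1)=\alpha=\beta$.

Let $d\ge2$. Let $J$ be the set of $i\in F$ such that $Q_i$ is nonempty and all its points have weight less than 1. Put
\[
r=|J|,\qquad m=c-r,\qquad q=\sum_{i\in J}(|Q_i|-1),\qquad a=N_e-e-1,\qquad a'=N'_e-1 .
\]
Let $U(t)$ be the space of polynomials of degree at most $t$ in the $e+r$ variables $\sigma_i$ with $i\le e$ or $i\in J$.

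We claim that no nonzero $g\in U(d-1)$ vanishes at $z$. Otherwise take one of least degree. It involves some $\sigma_i$ with $i\in J$, so $\nabla g\ne0$ by minimality. Let $l$ be an affine function such that $\nu(l(z))$ has weight 1. The row $(0,\dots,0,lg)$ gives the nonzero vector $(l(z)\nabla g,0)\in I\cap L^J$. Its value has weight at least 1, contrary to the definition of $J$. This proves the claim. Applied to $U(1)$, the claim also gives $b\ge r$.

It follows that $g\mapsto(g(z),\nabla g)$ is injective on
\[
U=U(d)\oplus\bigoplus_{i\in F\setminus J}\sigma_iU(d-1).
\]
Indeed, let $g$ be in the kernel. By the claim, its derivatives in the variables of $F\setminus J$ vanish identically, and then so do its derivatives in the variables of $J$. So $g$ involves only $\sigma_1,\dots,\sigma_e$, and $g(z)=0$ forces $g=0$.

In particular, the elements of $U(d)$ that vanish at $z$ inject into $I\cap L^J$. With Lemma \ref{lead}(i) we obtain
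\begin{equation}\label{hh}
h\ge N_{e+r}-r-q,\qquad h_2\ge N_{e+r}+mN'_{e+r}.
\end{equation}

By Lemma \ref{lead}, we may apply Lemma \ref{sums} to $P_i\cup\Delta_1$, $Q_i$ and $S$ whenever $i\in F$ and $Q_i$ is nonempty. Part (i) of that lemma gives
\begin{equation}\label{inJ}
\sum_{i\in J}\gamma_i\ge(e-1)q-r .
\end{equation}
For $i\in F\setminus J$, part (ii) and (\ref{delta}) give
\[
\gamma_i\ge|\Delta_d|-|\Delta_{d-1}|-|\Delta_1|=N_{e-1}-e-1+b(N'_{e-1}-1).
\]
This also holds if $Q_i$ is empty, since then $\gamma_i=|S|$. Counting the monomials that are at most linear in the variables of $J$ gives $N'_{e+r}\ge N'_e+r(N'_e-N'_{e-1})$. As $b\ge r$, we have
\begin{equation}\label{outJ}
N'_{e+r}+\gamma_i\ge a+ra'\qquad(i\in F\setminus J).
\end{equation}

Let $\tau=\min(\lambda,e)$. In (\ref{start}), bound $\lambda-\tau$ copies of $h$ by $N_e$, and the other $\tau-1$ by (\ref{hh}). With (\ref{hh}), (\ref{inJ}) and (\ref{outJ}) this yields
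\begin{equation}\label{key}
\Phi\ \ge\ (\lambda-\tau)N_e+\tau(N_{e+r}-r)+m(a+ra')+(e-\tau)q .
\end{equation}
Note that $\alpha=\lambda N_e+ca$. Note also that $a\le ea'$, since every monomial in $e$ variables of degree between 2 and $d$ is a variable times a monomial of degree between 1 and $d-1$. There are four cases.

\smallskip
\noindent(a) $r=0$. Then (\ref{key}) says that $\Phi\ge\alpha$.

\smallskip
\noindent(b) $r\ge1$ and $(\tau+m)a'\ge a$. As $d\ge2$, we have $N_{e+r}-r>N_e+ra'$. Hence
\[
\Phi>\lambda N_e+r(\tau+m)a'+ma\ge\alpha .
\]

In the two remaining cases $r\ge1$ and $(\tau+m)a'<a\le ea'$. Thus $\tau+m<e$, and so $\tau=\lambda$.

\smallskip
\noindent(c) $m=0$. Then (\ref{key}) says that $\Phi\ge\beta+(e-\lambda)q$.

\smallskip
\noindent(d) $m\ge1$. Then $c\ge2$ and $e\ge3$. As $N'_e\ge e+d-1$, we have $cN'_e\ge n+d$. Using $dN_j=(j+d)N'_j$ and $N'_n\ge N'_e$, we find
\begin{align*}
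d\big(a'(N_n-c)-(N'_n-1)N_e\big)&=N'_n(cN'_e-n-d)+N'_e(e+d)-a'cd\\
&\ge ca'(N'_e-d)\ \ge\ 0 .
\end{align*}
Define $t\in[0,1]$ by $N_{e+r}-r=(1-t)(N_n-c)$. Since $N_n-N_{e+r}\le mN'_n$, the last inequality gives
\[
t\le\frac{m(N'_n-1)}{N_n-c}\le\frac{ma'}{N_e}.
\]
Also $a+ra'>(\lambda+m+r)a'=\ell a'$. So (\ref{key}) gives
\[
\Phi>(1-t)\beta+m\ell a'\ge(1-t)\beta+t\ell N_e\ge(1-t)\beta+t\alpha\ge\min(\alpha,\beta).
\]
This proves (i).

\smallskip
(ii) Let $\Phi=\min(\alpha,\beta)$. We show that $Z$ lies in $X$ or in $X'$; the assertion then follows from Lemma \ref{families}. Only cases (a) and (c) can occur, and equality must hold in (\ref{key}).

In case (a), equality requires $h_2=\dim U$. So $V$ and $U$ have the same image under $g\mapsto(g(z),\nabla g)$. Hence for every $g\in V$, the coordinates of $\nabla g$ are polynomials of degree at most $d-1$ in $z_1,\dots,z_e$. Taking $g=\sigma_i^2$ and $g=\sigma_i^d$, we see that $z_i$ and $z_i^{d-1}$ are such polynomials. So each $z_i$ is an affine function of $z_1,\dots,z_e$. Thus $Y$ is open in an affine subspace, $h=N_e$, and $\kappa_i\le e+1$. Proposition \ref{bound}, now with $F$ empty, gives $\Phi\ge\alpha+(\ell-k)(h'-h)$. Hence $h'=h$ and $v\in\Omega^k$. The generic point of $Z$ therefore lies in $X$.

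In case (c), $J=F$ and equality requires $q=0$. The space $V_Y=\{g\in V:g(z)=0\}$ injects by $\nabla$ into $I\cap L^F$, which has dimension at most $c$. If $k\ge2$, then $\tau\ge2$, and equality also requires $h=N_n-c$. So $\nabla V_Y=I\cap L^F\ne0$. A row with $g\in V_Y$ in place $j$ and zeros elsewhere shows that $v_j\nabla g\in I\cap L^F$. Thus $v_j$ preserves this space, and $v_j\in\Omega$. If $k=1$, then $v=1$. In either event $v\in\Omega^k$ and the entries of $Rv$ lie in $V_Y$, so the generic point of $Z$ lies in $X'$. \epf

The generic value of \cite{sr} corresponds to the fact that these codimensions are positive.

\begin{corr}\label{generic}
On a dense open subset of $\M^+_{\ell,k}(d)$, the degree of autonomy is $\ell-k+1$ if this is at most $n$, and $\infty$ otherwise.
\end{corr}

\pf Smaller values occur in positive codimension, as $\alpha,\beta\ge\ell-c\ge k$. Let $s=\ell-k+1\le n$. For every $R$, the $\ell$ homogenised equations $Rv=0$ have a solution in $\PP^n\times\PP^{k-1}$, since this has dimension at least $\ell$. The maximal minors therefore have a common zero in $\PP^n$, and their zero set has codimension at most $s$ by Macaulay's bound \cite[Exercise 10.9]{e}. By Lemma \ref{closure}, the constructible set $Z^+_s$ is dense. \epf

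\begin{corr}\label{tseng}
Let $\ell\le n$ and $d\ge1$. Consider the $\ell$-tuples of complex forms of degree $d$ whose zero set in $\PP^n$ has dimension greater than $n-\ell$. Every component of largest dimension of this locus consists of tuples that vanish on a linear space of dimension $n-\ell+1$, or consists of linearly dependent tuples.
\end{corr}

\pf If $d=1$ or $\ell=1$, all these tuples are linearly dependent. Otherwise apply Lemma \ref{closure} and Theorem \ref{main}(ii), with $k=1$ and $c=\ell-1$. \epf

\section{Laws with shifts in both directions}

We turn to the space $\M_{\ell,k}(d)$. Call a subtorus $G\subset(\C^*)^n$ \emph{elementary} if it is the image of a map from $(\C^*)^e$ whose coordinates are among $1,t_1^{\pm1},\dots,t_e^{\pm1}$, with every index $1,\dots,e$ occurring. Two such maps have the same image exactly when they differ by permuting and inverting the $t_j$. By inclusion and exclusion, the number of elementary subtori is
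\[
s(n,e)=\frac1{2^ee!}\sum_{j=0}^e(-1)^{e-j}\binom ej(2j+1)^n .
\]
Let $X_G\subset\overline{Z_c}$ be the closure of the set of $R$ such that $Rv$ vanishes on a coset of $G$, for some nonzero $v\in\C^k$.

\begin{lemma}\label{cosets}
The $X_G$ are distinct irreducible varieties, of codimension $\ell D_e-c-k+1$ in $\M_{\ell,k}(d)$.
\end{lemma}

\pf A pair $(\text{coset},[v])$ depends on $c+k-1$ parameters, and imposes $D_e$ conditions on each row. The subtorus $G$ is defined by $c$ binomials $g_i$ of degree 1. With these in (\ref{test}), the proof of Lemma \ref{families} gives irreducibility and the codimension.

The space of rows $f$ such that $fv$ vanishes on the coset determines $[v]$, by its constant rows, and then determines the coset. So two different pairs impose at least $D_e+1$ conditions on each row. The matrices that admit pairs for two different subtori therefore have codimension at least $\ell(D_e+1)-2(c+k-1)$. This exceeds $\codim X_G$, as $\ell\ge c+k$. \epf

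The next proof uses two standard devices, compression \cite{bl} and Dyson's transform \cite[Section 5.1]{tv}. A \emph{down-set} is a subset of $\N^m$ that is closed under decreasing coordinates.

\begin{lemma}\label{ball}
Let $P,Q\subset\Z^m$ have at least two points each. Suppose that $\sum|x_i|\le d$ for all $x\in P+Q$. Then $|P|+|Q|\le D_m-D_{m-1}+2$.
\end{lemma}

\pf To compress a set along an axis, replace its $t$ points on each parallel line by the points with coordinate $0,\dots,t-1$. The sum of the compressions of two sets lies in the compression of their sum. After compressing along each axis in turn, $P$ and $Q$ are down-sets, and
\[
P+Q\subset\Lambda=\Big\{x\in\N^m:\sum\lceil x_i/2\rceil\le d\Big\}.
\]
Let $u_1,\dots,u_m$ be the unit vectors. Suppose that none lies in both $P$ and $Q$, and say $u_1\in P$, $u_2\in Q$. Consider the linear map that sends $u_2$ to $u_1$ and fixes the other $u_i$. It maps $\Lambda$ into itself, fixes $P$, and maps $Q$ bijectively onto a down-set containing $u_1$. So it suffices to treat down-sets with a common unit vector and with sum in $\Lambda$. Among such pairs, take one with $|P|+|Q|$ largest, and then with $|P|$ least.

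Let $u$ be a common unit vector, and let $x\in\N^m$ satisfy $x+u\in Q$. Replace $P$ by $P\cap(Q-x)$, and $Q$ by the down-set generated by $Q\cup(P+x)$. The new pair is of the same kind, and its total size is not smaller. By our choice, $P+x\subset Q$.

With $x=0$ this gives $P\subset Q$. Suppose that $P$ contained $y+u$, with $u$ a unit vector and $0\neq y\in\N^m$. Then $x+u\in Q$ would imply $x+y+u\in Q$, and $Q$ would be infinite. So after renumbering, $P=\{0,u_1,\dots,u_j\}$.

The set $Q+u_1$ lies among the $D_m-D_{m-1}$ points of $\Lambda$ with positive first coordinate. If $j\ge2$, then $u_1+u_2\in\Lambda$, so $d\ge2$. In that case $Q+u_1$ omits the $j-1$ points $2u_1+(2d-2)u_i$, $2\le i\le j$, because $u_1+(2d-1)u_i\notin\Lambda$. Thus $|Q|\le D_m-D_{m-1}-(j-1)$, while $|P|=j+1$. \epf

\begin{thm}\label{laurent}
Let $n,d\ge1$, $\ell\ge k\ge1$, $0\le c\le\min(n,\ell-k)$ and $e=n-c$. Put $\mu=D_{e+1}-D_e$ and $\Gamma=(\ell-1)(\mu-1)-c(D_e-1)$.

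(i) If $\Gamma\ge0$, the matrices in $\M_{\ell,k}(d)$ with degree of autonomy at most $c$ form a set of codimension $\ell D_e-c-k+1$.

(ii) If $\Gamma>0$ and $\ell>k$, the components of $\overline{Z_c}$ of largest dimension are exactly the $s(n,e)$ varieties $X_G$.

(iii) We have $\Gamma\ge0$ if $d>e$ or $\ell>2ce$. We have $\Gamma>0$ if $d>e$ and $\ell\ge2$, or if $\ell>2ce+1$.
\end{thm}

\pf (i) If $e=0$, then $\overline{Z_c}=X_G$ with $G$ trivial, which gives (i) and (ii). Let $e\ge1$, and apply the construction of Section 3 to a component $Z$.

Let $V_0\subset V$ be spanned by the monomials in $\sigma_1,\dots,\sigma_e$. For $i>e$, let $V_i\subset V$ be spanned by the monomials in $\sigma_1,\dots,\sigma_e,\sigma_i$. Let $V_i^\circ$ be spanned by the $\mu$ of these that involve $\sigma_i$. Put $\epsilon=h-D_e$ and $\epsilon_i=\dim V_i(z)-D_e$, so that $0\le\epsilon_i\le\epsilon$. We choose the partition with
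\[
E=\{i>e:\kappa_i\le\epsilon_i+1\}.
\]

We claim that for $i\in F$ we have $\epsilon_i\ge\mu-1$, and no nonzero element of $V_i^\circ$ vanishes at $z$. The Laurent polynomials that vanish at $(z_1,\dots,z_e,z_i)$ are the multiples of an irreducible $p$. Normalise one coefficient of $p$ to be 1. Let $P\subset\Z^{e+1}$ be its set of exponents, so that $|P|\ge2$. We have
\[
p^\theta(z)+\frac{\partial p}{\partial\sigma_i}(z)\,\theta z_i=0,\qquad\frac{\partial p}{\partial\sigma_i}(z)\ne0,
\]
and hence $\kappa_i\le|P|-1$. Let $Q=\{x:\sigma^xp\in V_i\}$. Newton polytopes add under multiplication, so the $\sigma^xp$ with $x\in Q$ are a basis of the multiples of $p$ in $V_i$. Thus $\epsilon_i=\mu-|Q|$.

If $|Q|\ge2$, Lemma \ref{ball} gives $\kappa_i\le\epsilon_i+1$. So $|Q|\le1$ for $i\in F$, and $\epsilon_i\ge\mu-1$. A nonzero element of $V_i^\circ$ vanishing at $z$ would then be $p$ times a single term. This would give $|P|\le\mu$ and $\kappa_i\le\epsilon_i$, contrary to $i\in F$. The claim is proved.

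Let $r=|F|$. Let $\epsilon'=\epsilon_{i_0}$ be the largest $\epsilon_i$ with $i\in E$; if $E$ is empty, put $\epsilon'=0$ and $i_0=0$. Consider $g=g_0+\sum_{i\in F}g_i$, with $g_0\in V_{i_0}$ and $g_i\in V_i^\circ$. The operator $\sigma_i\,\partial/\partial\sigma_i$ is an automorphism of $V_i^\circ$. So by the claim, $\nabla g=0$ forces $g_i=0$ for all $i\in F$. Hence $h_2\ge D_e+\epsilon'+r\mu$. Proposition \ref{bound}, with $\gamma_i\ge-1$ and $\sum_E\kappa_i\le(c-r)(\epsilon'+1)$, now gives
\begin{equation}\label{last}
\Phi-(\ell D_e-c)\ \ge\ r(\mu-D_e)+(\ell-c-1)\epsilon+\epsilon'+(c-r)(\epsilon-\epsilon')+(\ell-r-k)(h'-h).
\end{equation}
All terms on the right after the first are nonnegative. So the right side is nonnegative if $r=0$. If $r\ge1$, then $\epsilon\ge\mu-1$, and the right side is at least
\[
r(\mu-D_e)+\frac rc(\ell-c-1)(\mu-1)=\frac rc\,\Gamma .
\]
Together with Lemma \ref{cosets}, this proves (i).

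(ii) Let $\Phi=\ell D_e-c$. As $\Gamma>0$, we have $r=0$. Then (\ref{last}) gives $h'=h$ and $\epsilon=0$; for $c=0$ the latter is automatic. So $v\in\Omega^k$ and $V(z)=V_0(z)$. Each $z_i$ is therefore a unit of $\Omega[z_1^{\pm1},\dots,z_e^{\pm1}]$, that is, a constant times a monomial. This monomial has degree at most 1, because $z_i^d\in V_0(z)$. Thus $Y$ is a coset of an elementary subtorus $G$, and $Z=X_G$.

(iii) Let $m=e+1\le d$. Of the $D_m$ Laurent monomials of degree at most $d$ in $m$ variables, $2^j\binom mj\binom dj$ involve exactly $j$ variables. For $m/2<j\le m$ this exceeds the number that involve exactly $m-j$. So the average number of variables involved exceeds $m/2$. By symmetry, more than half of the monomials involve the last variable, which says that $\mu>D_e$. As $\ell-1\ge c$, the assertions for $d>e$ follow.

For any $d$, every monomial other than 1 involves some variable. So $(e+1)\mu\ge D_{e+1}-1$, that is, $e\mu\ge D_e-1$. As $\mu\ge2$, this gives $\Gamma\ge(\ell-1-2ce)\mu/2$. \epf

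\noindent Remark: The hypothesis $\Gamma\ge0$ cannot be dropped. For $c=1$, the count in Lemma \ref{families} shows that the Laurent analogue of $X'$ has codimension $(\ell-1)(D_n-1)-k+1$. This is the value in (i) plus $\Gamma$.

\section{Strength of controllers}

Shankar and Rocha \cite{sr} define the \emph{strength} of a controller, with respect to a nonzero system, to be the increase in the degree of autonomy when the laws of the controller are added to those of the system. The results above tell us how rarely the strength falls short of its generic value.

\begin{corr}
Consider the pairs of a system with $\ell_1<k$ laws and a controller with $\ell_2$ laws, where $\ell=\ell_1+\ell_2\ge k$. Let $0\le c\le\min(n,\ell-k)$. The pairs for which the strength is at most $c$ have codimension $\min(\alpha,\beta)-k+1$ in $\M^+_{\ell_1,k}(d)\times\M^+_{\ell_2,k}(d)$. If $\Gamma\ge0$, they have codimension $\ell D_{n-c}-c-k+1$ in $\M_{\ell_1,k}(d)\times\M_{\ell_2,k}(d)$.
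\end{corr}

\pf A system with fewer than $k$ laws has degree of autonomy 0. So the strength equals $\delta(R)$, where $R$ is the $\ell\times k$ matrix formed from both sets of laws. Now apply Theorems \ref{main} and \ref{laurent}. \epf

\begin{thebibliography}{99}

\bibitem{bl} B.~Bollob\'as and I.~Leader, Sums in the grid, \emph{Discrete Math.} 162 (1996), 31--48.

\bibitem{dd} A.~Dmytryshyn and F.~M.~Dopico, Generic matrix polynomials with fixed rank and fixed degree, arXiv:1612.04085.

\bibitem{e} D.~Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry}, Springer, 1995.

\bibitem{h} J.~Harris, \emph{Algebraic Geometry: A First Course}, Springer, 1992.

\bibitem{kk} K.~Kaveh and A.~G.~Khovanskii, Newton-Okounkov bodies, semigroups of integral points, graded algebras and intersection theory, \emph{Ann. of Math.} 176 (2012), 925--978.

\bibitem{lm} R.~Lazarsfeld and M.~Musta\c{t}\u{a}, Convex bodies associated to linear series, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 42 (2009), 783--835.

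\bibitem{nr} D.~Napp and P.~Rocha, Autonomous multidimensional systems and their implementation by behavioral control, \emph{Systems Control Lett.} 59 (2010), 203--208.

\bibitem{re} R.~Re, Multiplication of sections and Clifford bounds for stable vector bundles on curves, \emph{Comm. Algebra} 26 (1998), 1931--1944.

\bibitem{s} S.~Shankar, Corrigendum: The generic degree of autonomy, \emph{SIAM J. Appl. Algebra Geom.} 3 (2019), 172--174.

\bibitem{sr} S.~Shankar and P.~Rocha, The generic degree of autonomy, \emph{SIAM J. Appl. Algebra Geom.} 2 (2018); arXiv version of May 2018.

\bibitem{tv} T.~Tao and V.~Vu, \emph{Additive Combinatorics}, Cambridge University Press, 2006.

\bibitem{t1} D.~Tseng, Collections of hypersurfaces containing a curve, \emph{Int. Math. Res. Not.}; arXiv:1702.06517.

\bibitem{t2} D.~Tseng, On degenerate sections of vector bundles, arXiv:1703.10568.

\bibitem{t3} D.~Tseng, A note on $r$ hypersurfaces intersecting in $\PP^r$, arXiv:1908.01620.

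\bibitem{wo} J.~Wood, E.~Rogers and D.~H.~Owens, A formal theory of matrix primeness, \emph{Math. Control Signals Systems} 11 (1998), 40--78.

\end{thebibliography}

\end{document}
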